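\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}
\title{Stratifying on Treatment Status and Covariates\\ with Unknown Stratum Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hahn, Ham, Ridder and Sheng derive the asymptotic distribution of an average treatment effect estimator in samples stratified on treatment status. We extend their result to strata that may also be restricted on covariates, still assuming that only the population fraction treated is known. If the strata cover a fraction of order $n^{-\rho}$ of each treatment group, their expansion can be obtained when $(1+\rho)(r+s)>p/2$, where $r$ and $s$ are the smoothness of the propensity score and the outcome regressions and $p$ is the number of covariates. If the inequality is reversed, no sequential design permits uniformly root-$n$ estimation. We also find and attain the smallest asymptotic variance over all sequential designs. With unrestricted strata this requires only H\"older continuity and no strong overlap, and the optimal variance is finite even when the original one is infinite.
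\end{abstract}

\section{Introduction}

A researcher who samples treated and untreated units separately can often restrict their covariates as well. Survey panels screen respondents, registries release the records that meet a query, and matched cohort studies recruit controls who resemble the treated. Such requests deliver observations, but they need not reveal what share of the population met the criteria.

\citet{HHRS}, henceforth HHRS, treat the case in which the only criterion is treatment status. They take the population fraction treated as known, and their Proposition 1 gives the influence function of a reweighted regression estimator of the average treatment effect (ATE). That result has three limits. First, it presumes that the nonparametric first step leaves a negligible remainder. Suppose that there are $p$ covariates, and that the propensity score and the outcome regressions have smoothness $r$ and $s$. In a random sample a negligible remainder can be guaranteed if $r+s>p/2$ \citep{LMNR}, and it cannot if $r+s<p/2$ \citep{RTLV}. Second, the variance involves the inverse propensity score and may be infinite \citep{KT}. Third, the only design choice is the number of treated units.

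We show that finer stratification removes all three limits without any further knowledge of the population. We first extend the HHRS expansion to arbitrary covariate-dependent inclusion probabilities and arbitrarily unequal stratum sizes. If sampling is confined to a suitable random subset of the covariate space of volume about $n^{-\rho}$, the expansion holds whenever $(1+\rho)(r+s)>p/2$. The confinement has no cost in asymptotic variance. The threshold is sharp, even among designs that choose each stratum after seeing all earlier data.

We then determine the smallest asymptotic variance $V(\phi)$ over all estimators and all sequential designs whose strata cover at least a fraction $\phi$ of a treatment group. The best variance available in the HHRS design is $V(1)$. A two-stage design attains $V(\phi)$, which for $\phi<1$ is strictly smaller outside a degenerate case. The unrestricted optimum $V(0)$ contains no inverse propensity score. One sequence of designs attains it for every positive degree of smoothness, in every dimension, and without strong overlap.

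The closest earlier work is \citet{SY}, who obtain the efficiency bound and the optimal allocation when the strata are defined by treatment and a discrete covariate. In their setting the ATE is point identified only if the population shares of all strata are given. We use no shares other than the fraction treated, and we optimize over continuous and sequential stratifications. To our knowledge the smoothness threshold for $\rho>0$, the variance bound over this class of designs, and its attainment are new.\footnote{\citet{HQ} and \citet{ZHL} also study the ATE under treatment-based sampling, and \citet{KSS} study efficiency in a given matched cohort design. Sampling with known weight functions and unknown normalizing constants goes back to \citet{Vardi}, and adaptive conditional sampling is used in distribution testing \citep{CRS}. \citet{HHK} and \citet{Armstrong} give optimal designs and sequential bounds for experiments, where the propensity score is chosen and hence known. The form of our optimal inclusion probabilities is the classical one of \citet{Neyman}, which also appears in importance sampling \citep{Hesterberg}.}

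\section{Unconfounded Treatment}

Let the treatment $D$ be independent of the potential outcomes given $X\in[0,1]^p$. The population fractions $\pi_1=\Pr(D=1)$ and $\pi_0=1-\pi_1$ are known. For $d=0,1$, write $E_d$ for the population expectation given $D=d$ and $g_d$ for the density of $X$ given $D=d$. Define
\begin{gather*}
g=\pi_0g_0+\pi_1g_1,\qquad \pi_d(x)=\pi_dg_d(x)/g(x),\qquad \beta_d(x)=E_d[Y|X=x],\\
\epsilon_d=Y-\beta_d(X),\qquad \sigma_d^2(x)=E_d[\epsilon_d^2|X=x],\qquad \tau=\beta_1-\beta_0,\qquad \gamma_d=E_d[\tau(X)].
\end{gather*}
The ATE is $\beta=\pi_0\gamma_0+\pi_1\gamma_1$.

A \emph{design} makes $n$ draws. Before draw $t$ it selects a treatment status $D_t$ and an \emph{inclusion function} $a_t:[0,1]^p\to[0,1]$ with $\int a_t>0$. Both may depend measurably on the earlier data and on an independent randomization. The observation $(Y_t,X_t)$ then has the population distribution given $D=D_t$, reweighted by $a_t(X)/e_t$, where
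\[
e_t=\int a_t(x)g_{D_t}(x)\,dx .
\]
We call $e_t$ the \emph{eligible fraction}. It is not observed. If $a_t$ is the indicator of a set $A$, the draw is a random member of the stratum $\{D=D_t,\ X\in A\}$. The HHRS design has $a_t\equiv1$.

Let $H^s(B)$ be the set of functions whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $B$, and whose derivatives of order $\lceil s\rceil-1$ are H\"older with exponent $s+1-\lceil s\rceil$ and constant $B$. Fix $B\ge2$, $r,s>0$ and $0<\alpha\le\min(r,s,1)$. The exponent $\alpha$ may be arbitrarily small. We use the following conditions, each for $d=0,1$.
\begin{itemize}
\item[(A1)] $g_d>0$ almost everywhere, $g_d\in H^\alpha(B)$, $\beta_d\in H^s(B)$, $\sigma_d^2\ge1/B$, and $E_d[\epsilon_d^4|X]\le B$.
\item[(A2)] $g_d\ge1/B$ and $g_{1-d}/g_d\in H^r(B)$.
\item[(A3)] $\sigma_d^2$ is within $n^{-1/4}$ of an element of $H^\alpha(B)$ in the supremum norm.
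\end{itemize}
The ratio $g_1/g_0$ is proportional to the odds of treatment, so (A2) imposes strong overlap and an $r$-smooth propensity score. Condition (A3) is used only to estimate the optimal design. Its slack $n^{-1/4}$ accommodates the local alternatives in our variance bound.

\subsection{Average Treatment Effect (ATE)}\label{sec:est}

Fix $\eta>0$ and measurable functions $a_0,a_1$ with values in $[\eta,1]$. In a sample from group $d$ with inclusion function $a_d$, averages with normalized weights $1/a_d(X)$ identify expectations under $E_d$. Hence $\gamma_0$, $\gamma_1$ and $\beta$ are identified without the eligible fractions.

The difficulty is the bias in estimating $\beta_d(\cdot)$, and we reduce it by concentrating the sample on small cells. Let $n_d$ be the number of draws from group $d$ and let $m=\min(n_0,n_1)$. Suppose that $\rho\ge0$ satisfies
\begin{equation}
(1+\rho)(r+s)>p/2.\label{thr}
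\end{equation}
Choose $\delta\in(0,1)$ so small that
\begin{equation}
(1-\delta+\rho)(r+s)>p/2\qquad\text{and}\qquad(1-\delta)(1+2\alpha/p)>1.\label{delta}
\end{equation}
Let $M$ and $R$ be the largest powers of $2^p$ not exceeding $m^{1-\delta}$ and $m^\rho$. Cut the unit cube into $M$ equal cubes, called \emph{blocks}, and cut each block into $R$ equal cubes, called \emph{cells}. Select one cell from each block, uniformly and independently, and let $S$ be the union of the selected cells. Then make $n_d$ draws from group $d$ with inclusion function $a_d1_S$. Under (A2) the eligible fractions are of order $m^{-\rho}$. If $\rho=0$, then $S$ is the whole cube.

We estimate $\beta_d(\cdot)$ cell by cell. Let $b(x)$ be a basis of the polynomials of degree at most $\lceil\max(r,s)\rceil$ that is orthonormal for the uniform distribution on the cell. The \emph{fit} on a set of group $d$ observations is the least squares regression of $Y$ on $b(X)$ with weights $1/a_d(X)$. The fit is replaced by zero if the average of $bb'/a_d$ over the set has an eigenvalue below $1/(2B^2)$.

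Fix an integer $J\ge1/\delta$, and let $N$ be the number of group $d$ observations in the cell. If $N<2J^2$, put $\hat\beta_d=0$ on the cell. Otherwise arrange the observations on a circle in order of arrival. For $l=1,\dots,J$, let $k_l=\lfloor N/l\rfloor$, and let $\hat\beta_{d,l}$ be the average of the fits on the $N$ runs of $k_l$ consecutive observations. Put
\[
\hat\beta_d=\sum_{l=1}^Jc_l\hat\beta_{d,l},\qquad c_l=\prod_{l'\ne l}\frac{k_l}{k_l-k_{l'}} .
\]
The ATE estimator is
\begin{equation}
\hat\beta=\pi_0\hat\gamma_0+\pi_1\hat\gamma_1,\qquad
\hat\gamma_d=(2d-1)\,\frac{\sum_{i:D_i=d}\big(Y_i-\hat\beta_{1-d}(X_i)\big)/a_d(X_i)}{\sum_{i:D_i=d}1/a_d(X_i)} .\label{est}
\end{equation}
For $a_d\equiv1$ and $\rho=0$ this is the reweighted estimator of HHRS, with each unit's observed outcome in place of its fitted value.\footnote{Selecting one cell per block adapts the quadrature rule of \citet{Haber}. The weights $c_l$ are those of the generalized jackknife \citep{SGO}. That the bias of series imputation is a product of two approximation errors is known; see \citet{INR}, \citet{NR} and \citet{HD}.}

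\subsection{Average Treatment Effect on the Treated (ATT)}

The ATT is $\gamma_1$, and its estimator $\hat\gamma_1$ does not use the population fractions. All results below hold for any weights $\pi_1=1-\pi_0\in[0,1]$, with $g$ and $\beta$ defined from these weights. Setting $\pi_1=1$ in the formulas therefore gives the results for the ATT.

\subsection{Asymptotic Distribution}

Define $\bar a_d=E_d[a_d(X)]$ and
\begin{align*}
\psi_d(Y,X)&=\pi_d\big(\tau(X)-\gamma_d\big)+(2d-1)\frac{g(X)}{g_d(X)}\,\epsilon_d,\\
\Lambda_d(x)^2&=E_d[\psi_d^2|X=x]=\pi_d^2\big(\tau(x)-\gamma_d\big)^2+\frac{g(x)^2}{g_d(x)^2}\,\sigma_d^2(x).
\end{align*}
The first proposition extends Proposition 1 of HHRS.\footnote{The proofs are in the Appendix.}

\begin{proposition}\label{p:exp}
Assume (A1), (A2) and (\ref{thr}). As $m\to\infty$, the estimator (\ref{est}) satisfies
\begin{equation}
E\Bigg[\bigg(\hat\beta-\beta-\sum_{d=0}^1\frac1{n_d}\sum_{i:D_i=d}\frac{\bar a_d}{a_d(X_i)}\psi_d(Y_i,X_i)\bigg)^2\Bigg]=o(1/m).\label{exp}
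\end{equation}
With $V_n=\sum_d\bar a_dE_d[\Lambda_d^2/a_d]/n_d$, we have $E[(\hat\beta-\beta)^2]/V_n\to1$, and $(\hat\beta-\beta)/\sqrt{V_n}$ converges in distribution to $N(0,1)$. The convergence is uniform in the population, $\pi_1$, $a_0$, $a_1$ and $n_1/n_0$. If $\rho=0$, the condition $g_d\in H^\alpha(B)$ can be replaced by $g_d\le B$.
\end{proposition}

To compare with HHRS, take $a_d\equiv1$ and let $\pi^*=n_1/(n_0+n_1)$. The linear term in (\ref{exp}) is then the sample average of
\[
\frac D{\pi^*}\psi_1+\frac{1-D}{1-\pi^*}\psi_0 ,
\]
which is their influence function for estimated $\pi^*$. Their influence function for known $\pi^*$ adds a multiple of $D-\pi^*$ and so has at least as large a variance.

The linear term does not depend on $\rho$. Their asymptotic distribution is therefore available for all $r,s>0$, provided that $\rho$ is large enough. The next proposition shows that the required $\rho$ cannot be lowered by any design or estimator.

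\begin{proposition}\label{p:thr}
Suppose that $(1+\rho)(r+s)<p/2$, and let $c_0>0$. There is $c>0$ such that, for all large $n$, every design with $\int a_t\ge c_0n^{-\rho}$ for all $t$, and every estimator $\tilde\beta$,
\[
\sup\ \Pr\Big(|\tilde\beta-\beta|\ge c\,n^{-\frac{(2+\rho)(r+s)}{2r+2s+p}}\Big)\ge\frac15 ,
\]
where the supremum is over populations that satisfy (A1)--(A3). The exponent is smaller than $1/2$, so no estimator is uniformly root-$n$ consistent.
\end{proposition}

Under (A1) and (A2), $\int a_t$ and $e_t$ differ by at most a factor $B$. For $\rho=0$ the rate is that of \citet{RTLV}, whose prior we adapt. Thus sequential sampling does not move the usual threshold as long as the eligible fractions stay bounded away from zero.

\section{Optimal Stratification}

We now minimize the asymptotic variance over designs. For $\phi\in[0,1]$, with $1/0=\infty$, let
\[
V(\phi)=\big(v_0(\phi)+v_1(\phi)\big)^2,\qquad
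v_d(\phi)^2=\inf\big\{E_d[\Lambda_d^2/q]:\ 0<q\le1/\phi,\ E_d[q(X)]=1\big\}.
\]
Since $v_d(1)^2=E_d[\psi_d^2]$, the value $V(1)$ is the HHRS variance at the best choice of $\pi^*$. At the other end, the Cauchy--Schwarz inequality gives $v_d(0)=E_d[\Lambda_d]$, so
\begin{equation}
V(0)=\bigg(\sum_{d=0}^1\int\sqrt{\sigma_d^2(x)+\pi_d(x)^2\big(\tau(x)-\gamma_d\big)^2}\;g(x)\,dx\bigg)^2.\label{V0}
\end{equation}

We say that a sequence of designs has \emph{coverage} $\phi$ if $\min_{t\le n}e_t\ge\phi-o_p(1)$. Every sequence has coverage $0$. Proposition \ref{p:low} shows that $V(\phi)$ is a local asymptotic minimax lower bound, and Proposition \ref{p:att} shows that it is attained.

\begin{proposition}\label{p:low}
Let the population $P$ satisfy (A1) with $\sigma_d^2\in H^\alpha(B)$, and also (A2) if $\phi>0$. For every $V<V(\phi)$ there are a family of populations $P_\theta$ with $P_0=P$ and a constant $L$ such that
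\[
\liminf_{n\to\infty}\ \sup_{|\theta|\le L/\sqrt n}\ nE_{P_\theta}\big[(\tilde\beta-\beta(P_\theta))^2\big]\ge V
\]
for all estimators $\tilde\beta$ and all designs that have coverage $\phi$ under $P$. For large $n$, these $P_\theta$ satisfy the same conditions among (A1)--(A3) as $P$, with $2B$ in place of $B$. Their covariate densities are at least $g_d/2$.
\end{proposition}

\begin{proposition}\label{p:att}
Assume (\ref{thr}), with $\rho=0$ if $\phi>0$. There is a two-stage design with coverage $\phi$ and eligible fractions at least a constant times $n^{-\rho}$ for which the estimator (\ref{est}), computed from the second stage, satisfies
\[
nE[(\hat\beta-\beta)^2]=V(\phi)+o(1),\qquad \sqrt{n/V(\phi)}\,(\hat\beta-\beta)\xrightarrow{d}N(0,1),
\]
uniformly over populations that satisfy (A1)--(A3).
\end{proposition}

The first stage is a pilot sample of order $\sqrt n$. The second stage uses inclusion probabilities that are proportional to an estimate of $\Lambda_d(x)$ up to a cap. Under (A1) and (A2), $V(\phi)<V(1)$ for every $\phi<1$ unless $\Lambda_0$ and $\Lambda_1$ are both constant. To see this, take $q=1+t(\Lambda_d^2-E_d[\Lambda_d^2])$ with a small $t>0$.

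Without a restriction on coverage, we can drop (A2) altogether, and the smoothness need not be known.

\begin{proposition}\label{p:free}
There is one sequence of designs and estimators $\check\beta$, depending only on $p$ and $\pi_1$, such that
\[
nE[(\check\beta-\beta)^2]=V(0)+o(1),\qquad \sqrt{n/V(0)}\,(\check\beta-\beta)\xrightarrow{d}N(0,1)
\]
for every population that satisfies (A1) and (A3) for some $B,s,\alpha$. The convergence is uniform over any set of such populations with common constants on which the volume of $\{\min(g_0,g_1)<t\}$ tends to zero uniformly as $t\to0$.
\end{proposition}

\begin{remark}
Let $X$ be uniform on $[0,1]$ with propensity score $\pi_1(x)=x$. Let $\beta_0(\cdot)$ and $\beta_1(\cdot)$ be H\"older continuous and differ by a constant, and let $\sigma_0=\sigma_1=1$. The HHRS variance is infinite for every $\pi^*$, whereas $V(0)=4$.
\end{remark}

\begin{remark}
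For the ATT the optimal variance is
$\big(E_1\big[\sqrt{\sigma_1^2(X)+(\tau(X)-\gamma_1)^2}\,\big]+E_1[\sigma_0(X)]\big)^2$.
It is attained with no knowledge of any population share.
\end{remark}

\section{Conclusion}

The HHRS expansion extends to strata that are restricted on covariates and have unknown population shares. Strata that cover a fraction $n^{-\rho}$ of each treatment group divide the smoothness requirement by $1+\rho$, and no sequential design does better. The smallest asymptotic variance at coverage $\phi$ is $V(\phi)$, and $V(0)$ is attainable without strong overlap. These gains require the ability to sample on covariates from a large population; Propositions \ref{p:thr} and \ref{p:low} show that they are unavailable otherwise. We have not settled the boundary case $(1+\rho)(r+s)=p/2$ or the exact rate below it.

\newpage
\appendix
\section{Appendix}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the fixed quantities $p,r,s,\alpha,B,\eta,\rho,\delta,J,c_0$. Their values may change from line to line.

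\subsection{Useful Lemmas}

Lemmas \ref{l:S}--\ref{l:lin} concern the design of Section \ref{sec:est} under the conditions of Proposition \ref{p:exp}. Let $h=(MR)^{-1/p}$ be the side of a cell, let $w_d=g_{1-d}/g_d$, and define
\[
I_S(f)=R\int_Sf(x)\,dx,\qquad \tilde a_d=I_S(a_dg_d),\qquad
\mathbb P_df=\frac{\tilde a_d}{n_d}\sum_{i:D_i=d}\frac{f(Y_i,X_i)}{a_d(X_i)} .
\]
Then $\eta/B\le\tilde a_d\le B$. Given $S$, the covariates in group $d$ have density $R1_Sa_dg_d/\tilde a_d$. Hence $E[\mathbb P_df|S]=I_S\big(g_dE_d[f|X=\cdot\,]\big)$.

\begin{lemma}\label{l:S}
If $f$ is bounded and varies by at most $\omega$ on each block, then $E[(I_S(f)-\int f)^2]\le\omega^2/M$. If $R=1$, then $I_S(f)=\int f$.
\end{lemma}

\begin{lemma}\label{l:jack}
Condition on $S$ and on the cell of every observation. Consider a cell with $N$ observations from group $d$. Let $b'\theta$ be the $L^2(g_d)$ projection of $\beta_d(\cdot)$ on the span of $b$ over this cell. Let $u=Y-b(X)'\theta$, and let $\Sigma$ be the mean of $bb'/a_d$ for a group $d$ observation in the cell. Then $\hat\beta_d=b'\hat\theta$ on the cell, where
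\[
\hat\theta-\theta=\Sigma^{-1}\frac1N\sum_{i=1}^N\frac{b(X_i)u_i}{a_d(X_i)}+T,\qquad
\|E[T]\|\le\frac C{(1+N)^J},\qquad E\|T\|^2\le\frac C{(1+N)^2}.
\]
The average is read as zero if $N=0$. In particular, $E\|\hat\theta-\theta\|^2\le C/(1+N)$.
\end{lemma}

\begin{lemma}\label{l:lin}
For $d=0,1$,
\[
E\Big[\big(\mathbb P_{1-d}(\hat\beta_d-\beta_d)-\mathbb P_d(w_d\epsilon_d)\big)^2\,\Big|\,S\Big]
\le C\Big(h^{2(r+s)}+\frac{h^{2r}+h^{2s}}m+\frac M{m^2}\Big).
\]
\end{lemma}

\begin{lemma}\label{l:opt}
Let $G$ be a probability measure, let $\Lambda$ take values in $[\Lambda_-,\Lambda_+]\subset(0,\infty)$, and let $\phi\in[0,1]$. There is $\lambda>0$ such that $q^*=\min(1/\phi,\Lambda/\lambda)$ has $\int q^*dG=1$. If $0\le q\le1/\phi$ and $\int q\,dG\le1$, then
\begin{equation}
\int q\,\frac{\Lambda^2}{q^{*2}}\,dG\ \le\ \int\frac{\Lambda^2}{q^*}\,dG\ \le\ \int\frac{\Lambda^2}q\,dG.\label{saddle}
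\end{equation}
The function $a^*=q^*/\sup q^*$ takes values in $[\Lambda_-/\Lambda_+,1]$. It minimizes $(\int a\,dG)(\int\Lambda^2/a\,dG)$ subject to $0<a\le1$ and $\int a\,dG\ge\phi$, and the minimum is $\int\Lambda^2/q^*\,dG$.
\end{lemma}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{l:S}]
The quantity $I_S(f)$ is the average over the $M$ blocks of the mean of $f$ on the selected cell. These $M$ terms are independent. Each is unbiased for the mean of $f$ on its block and has variance at most $\omega^2$. If $R=1$, then $S$ is the whole cube.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:jack}]
Because $a_d\le1$ and $1/B\le g_d\le B$, all eigenvalues of $\Sigma$ are at least $B^{-2}$. The vectors $b$ and $\theta$ are bounded, and $bu/a_d$ has mean zero and a bounded fourth moment. The claims are thus immediate for $N<2J^2$, and we assume $N\ge2J^2$.

Let $\tilde\theta_k$ be the coefficient of the fit on $k$ observations. Let $\Sigma+\Delta$ and $\xi$ be the averages of $bb'/a_d$ and $bu/a_d$ over them. Then $E\|\xi\|^4\le Ck^{-2}$, and $E\|\Delta\|^j\le Ck^{-j/2}$ for each fixed $j$.

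If the fit is not replaced by zero, then $\tilde\theta_k-\theta=(\Sigma+\Delta)^{-1}\xi$ and the inverse has norm at most $2B^2$. If it is replaced by zero, then $1/(2B^2)\le\|\Delta\|\le C$. In both cases, for each fixed $L\ge1$,
\begin{equation}
\Big\|\tilde\theta_k-\theta-\sum_{j=0}^{L-1}(-\Sigma^{-1}\Delta)^j\Sigma^{-1}\xi\Big\|\le C\|\Delta\|^L\big(\|\xi\|+\|\Delta\|\big).\label{neu}
\end{equation}
Taking $L=1$ gives
\begin{equation}
E\|\tilde\theta_k-\theta-\Sigma^{-1}\xi\|^2\le Ck^{-2}.\label{var}
\end{equation}

Now take $L=2J$. The entries of the $j$th term in (\ref{neu}) are linear combinations of products of $j+1$ centered sample means. Expand such a product and group the factors by observation. Only groupings with no singleton have nonzero expectation. A grouping into $i\le(j+1)/2$ groups contributes $k(k-1)\cdots(k-i+1)/k^{j+1}$ times a bounded product of moments. The expectation is therefore a polynomial in $1/k$ with no constant term, and
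\begin{equation}
E[\tilde\theta_k]=\theta+\sum_{j=1}^{J-1}A_jk^{-j}+O(k^{-J})\label{bias}
\end{equation}
with bounded vectors $A_j$ that do not depend on $k$.

For $l<J$ we have $k_l-k_{l+1}\ge N/J^2-1\ge N/(2J^2)$. Also $k_J\ge N/(2J)$. Hence the $c_l$ are bounded. They are the Lagrange weights for extrapolation to zero from the nodes $1/k_l$, so $\sum_lc_l=1$ and $\sum_lc_lk_l^{-j}=0$ for $1\le j<J$. With (\ref{bias}) this gives the bound on $E[T]$.

Every observation lies in the same number of runs of length $k_l$. The average of $\xi$ over these runs is therefore the average of $bu/a_d$ over all $N$ observations. The bound on $E\|T\|^2$ now follows from (\ref{var}) and Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:lin}]
Condition on $S$, and let $C_1,\dots,C_M$ be its cells. Let $\bar\beta$ and $\bar w$ be the cellwise $L^2(g_d)$ projections of $\beta_d(\cdot)$ and $w_d$ on the span of $b$. The projection reproduces polynomials and is bounded in the supremum norm. Taylor's theorem thus gives $|\bar\beta-\beta_d|\le Ch^s$ and $|\bar w-w_d|\le Ch^r$ on $S$.

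The number $N_j$ of group $d$ observations in $C_j$ is binomial with parameters $n_d$ and $q_j=R\int_{C_j}a_dg_d/\tilde a_d$. We have $c/M\le q_j\le C/M$, so $n_dq_j\ge c$. We use the binomial moment bounds
\begin{equation}
E[(1+N_j)^{-k}]\le k!\,(n_dq_j)^{-k},\qquad E[(N_j-n_dq_j)^4]\le C(n_dq_j)^2.\label{bin}
\end{equation}

Write $\mathbb P_{1-d}(\hat\beta_d-\beta_d)$ as
\[
\Big[\mathbb P_{1-d}(\hat\beta_d-\beta_d)-I_S\big(g_{1-d}(\hat\beta_d-\beta_d)\big)\Big]
+I_S\big(g_{1-d}(\bar\beta-\beta_d)\big)+I_S\big(g_{1-d}(\hat\beta_d-\bar\beta)\big).
\]
Given the group $d$ sample, the first term is a centered average of $n_{1-d}$ independent variables. By Lemma \ref{l:jack} and (\ref{bin}), its second moment is at most $C(h^{2s}+M/m)/m$. By orthogonality, the second term equals $I_S\big(g_d(w_d-\bar w)(\bar\beta-\beta_d)\big)$, which is $O(h^{r+s})$.

The third term is $\sum_jz_j'(\hat\theta_j-\theta_j)$, where $z_j=R\int_{C_j}bg_{1-d}$ has norm at most $C/M$. Since $\Sigma_j=R\int_{C_j}bb'g_d/(q_j\tilde a_d)$, we have $z_j'\Sigma_j^{-1}b=q_j\tilde a_d\bar w$ on $C_j$. By Lemma \ref{l:jack}, with $u=Y-\bar\beta(X)$, the third term equals
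\begin{equation}
\mathbb P_d(\bar wu)+\tilde a_d\sum_{j:N_j>0}\Big(\frac{q_j}{N_j}-\frac1{n_d}\Big)\sum_{i:D_i=d,\,X_i\in C_j}\frac{\bar w(X_i)u_i}{a_d(X_i)}+\sum_jz_j'T_j .\label{third}
\end{equation}

Given the cell of every observation, the data in different cells are independent, and each $\bar wu/a_d$ has mean zero. By (\ref{bin}) and the Cauchy--Schwarz inequality, the second moment of the middle term in (\ref{third}) is at most
\[
\frac C{n_d^2}\sum_jE\Big[\frac{(N_j-n_dq_j)^2}{1+N_j}\Big]\le\frac{CM}{m^2}.
\]
For the last term, we add the conditional variance and the squared conditional mean. Its second moment is at most
\[
\frac C{M^2}\sum_jE[(1+N_j)^{-2}]+\frac CM\sum_jE[(1+N_j)^{-2J}]\le\frac{CM}{m^2}+C\Big(\frac Mm\Big)^{2J}\le\frac{CM}{m^2},
\]
because $\delta J\ge1$. Finally, $\mathbb P_d(\bar wu-w_d\epsilon_d)$ has mean zero and variance at most $C(h^{2r}+h^{2s})/m$.
\end{proof}

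\begin{proof}[Proof of Lemma \ref{l:opt}]
The integral of $\min(1/\phi,\Lambda/\lambda)$ is continuous in $\lambda$. It is at least one at $\lambda=\Lambda_-$ and at most one at $\lambda=\Lambda_+$, so the required $\lambda$ exists.

The function $f=\Lambda^2/q^{*2}-\lambda^2$ is nonnegative, and it vanishes unless $q^*=1/\phi$. Hence $qf\le q^*f$. Integrating this and adding $\lambda^2\int q\,dG\le\lambda^2\int q^*dG$ gives the first inequality in (\ref{saddle}). The second follows from the first and
\[
\Big(\int\frac{\Lambda^2}{q^*}\,dG\Big)^2\le\int\frac{\Lambda^2}q\,dG\int q\,\frac{\Lambda^2}{q^{*2}}\,dG .
\]
The ratio of any two values of $q^*$ is at least $\Lambda_-/\Lambda_+$, and $\int a^*dG=1/\sup q^*\ge\phi$. The last claim follows by applying (\ref{saddle}) to $q=a/\int a\,dG$.
\end{proof}

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition \ref{p:exp}]
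Call a random variable \emph{negligible} if its second moment is $o(1/m)$ uniformly. By (\ref{delta}), the remainder in Lemma \ref{l:lin} is negligible. Since $\hat\gamma_1-\gamma_1=\mathbb P_1(Y-\hat\beta_0-\gamma_1)/\mathbb P_11$ and $c\le\mathbb P_11\le C$, we obtain
\begin{equation}
\hat\gamma_1-\gamma_1=\frac{\tilde a_1}{\mathbb P_11}U_1-\frac{\tilde a_0}{\mathbb P_11}U_0+\text{negligible},\label{g1}
\end{equation}
where
\[
U_1=\frac1{n_1}\sum_{i:D_i=1}\frac{\tau(X_i)-\gamma_1+\epsilon_{1i}}{a_1(X_i)},\qquad
U_0=\frac1{n_0}\sum_{i:D_i=0}\frac{w_0(X_i)\epsilon_{0i}}{a_0(X_i)}.
\]

We have $E[U_0|S]=0$ and $E[U_1|S]=I_S\big(g_1(\tau-\gamma_1)\big)/\tilde a_1$. The function $g_1(\tau-\gamma_1)$ integrates to zero and varies by at most $CM^{-\alpha/p}$ on a block. By Lemma \ref{l:S}, $E[U_1|S]$ has second moment at most $CM^{-1-2\alpha/p}$, so it is negligible by (\ref{delta}). This is the only use of the continuity of $g_d$, and the term is zero if $\rho=0$.

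The ratios $\tilde a_d/\mathbb P_11$ are bounded. By Lemma \ref{l:S} and Chebyshev's inequality they equal $\bar a_d+o_p(1)$. The variables $U_d-E[U_d|S]$ have fourth moments at most $C/m^2$. By the Cauchy--Schwarz inequality, replacing the ratios in (\ref{g1}) by $\bar a_d$ makes a negligible change.

The same argument applies to $\hat\gamma_0$. Combining the two expansions and using $\pi_d+\pi_{1-d}w_d=g/g_d$ proves (\ref{exp}).

Given $S$, the variables $\bar a_d\psi_d/a_d$ in (\ref{exp}) are independent and have bounded fourth moments. Their conditional means are negligible, as shown above. By Lemma \ref{l:S}, their conditional second moments are
\[
\bar a_d^2\,I_S(g_d\Lambda_d^2/a_d)/\tilde a_d=\bar a_dE_d[\Lambda_d^2/a_d]+o_p(1).
\]
Also $c\le\Lambda_d\le C$, so $c/m\le V_n\le C/m$. Bounded convergence gives the mean squared error. Lyapunov's theorem, applied given $S$, gives the normal limit. All the bounds used are uniform as claimed.
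\end{proof}

\begin{proof}[Proof of Proposition \ref{p:thr}]
By symmetry we may assume that $\pi_1\ge1/2$.

\emph{The populations.} Let $K$ be the smallest $p$th power of an integer that is at least $n^{(2+\rho)p/(2r+2s+p)}$. The hypothesis implies $K\ge n^{1+\rho}$. Cut the unit cube into $K$ equal cubes. Let $\chi$ be a smooth function supported in $(0,1)^p$ with $\int\chi=0$ and $\int\chi^2=1$. Let $\chi_j$ be its copy on cube $j$, with the same height. For signs $\lambda_j,\zeta_j\in\{-1,1\}$, let $Y\in\{-1,1\}$ and
\[
g_0=1,\qquad \beta_0(x)=A_0\sum_j\lambda_j\chi_j(x),\qquad g_1(x)=1+A_1\sum_j\zeta_j\chi_j(x),\qquad \beta_1(x)=0,
\]
where $A_0=c_1K^{-s/p}$ and $A_1=c_1K^{-r/p}$. For all small $c_1>0$, these populations satisfy (A1)--(A3), with $|\beta_0|\le1/2$ and $|g_1-1|\le1/2$. The constants $C$ below do not depend on $c_1$. The ATE is
\begin{equation}
\beta=-\pi_1A_0A_1\,\frac1K\sum_j\lambda_j\zeta_j.\label{ate}
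\end{equation}
For $\vartheta\in\{0,1/2\}$, let the pairs $(\lambda_j,\zeta_j)$ be independent with probabilities $(1+\vartheta\lambda_j\zeta_j)/4$.

\emph{Factoring the likelihood.} The normalizing constants $e_t$ couple the cubes. To remove the coupling, we add to the data the waiting times $T_t=W_t/e_t$. Here the $W_t$ are independent standard exponential variables, independent of everything else. The design does not use them. Given the signs and the past, $(X_t,Y_t,T_t)$ has density
\[
a_t(x)\,g_{D_t}(x)\,\frac{1+y\beta_{D_t}(x)}2\,\exp(-e_tT),
\]
and $e_t$ is affine in the $\zeta_j$. Up to a factor free of the signs, the likelihood is therefore $\prod_jF_j(\lambda_j)G_j(\zeta_j)$, where
\begin{align*}
F_j(\lambda)&=\prod_{t:D_t=0}\big(1+A_0\lambda\chi_j(X_t)Y_t\big),\\
G_j(\zeta)&=\prod_{t:D_t=1}\big(1+A_1\zeta\chi_j(X_t)\big)\exp\Big(-A_1\zeta T_t\int a_t\chi_j\Big).
\end{align*}
Define
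\[
x_j=\frac{F_j(1)-F_j(-1)}{F_j(1)+F_j(-1)},\qquad y_j=\frac{G_j(1)-G_j(-1)}{G_j(1)+G_j(-1)}.
\]
Let $Q_\vartheta$ be the distribution of the augmented data under prior $\vartheta$. Summing over the signs gives $dQ_{1/2}/dQ_0=\prod_j(1+x_jy_j/2)$. Under $\vartheta=0$, the product $x_jy_j$ is the posterior mean of $\lambda_j\zeta_j$, so it has expectation zero. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$,
\begin{equation}
\mathrm{KL}(Q_0\,\|\,Q_{1/2})\le\sum_jE_{Q_0}[x_j^2y_j^2].\label{kl}
\end{equation}

\emph{Counting coincidences.} Let $N_{dj}$ be the number of group $d$ observations in cube $j$, and let $Z_j=N_{0j}+N_{1j}$. Put $q=n^\rho/K$, so that $nq\le1$. We have $e_t\ge c_0n^{-\rho}/2$. From $|\tanh z|\le|z|$ we obtain
\[
|x_j|\le CA_0N_{0j},\qquad |y_j|\le CA_1\Big(N_{1j}+q\sum_tW_t\Big).
\]

Given the signs and the past, a draw falls in any specified cube with probability at most $Cq$. Thus $k$ specified draws fall in a common cube with probability at most $(Cq)^{k-1}$, and
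\[
\sum_jE\binom{Z_j}k\le n^k(Cq)^{k-1}.
\]
Now $N_{0j}^2\le Z_j+2\binom{Z_j}2$ and
\[
N_{0j}^2N_{1j}^2\le\binom{Z_j}2^2=\binom{Z_j}2+6\binom{Z_j}3+6\binom{Z_j}4 .
\]
Hence $\sum_jE[N_{0j}^2]\le Cn$ and $\sum_jE[N_{0j}^2N_{1j}^2]\le Cn^2q$. The $W_t$ are independent of the counts, so the right side of (\ref{kl}) is at most
\[
CA_0^2A_1^2\,(n^2q+n^3q^2)\le Cc_1^4\,n^{2+\rho}K^{-1-2(r+s)/p}\le Cc_1^4 .
\]

\emph{Conclusion.} For small $c_1$, Pinsker's inequality bounds the total variation distance between $Q_0$ and $Q_{1/2}$ by $1/2$. Consider the test that selects $\vartheta=1/2$ when $-\tilde\beta>\pi_1A_0A_1/4$. It errs with probability at least $1/4$ under one of the two priors. Under either prior, $|K^{-1}\sum_j\lambda_j\zeta_j-\vartheta|\le1/8$ with probability at least $1-64/K$. On that event, (\ref{ate}) shows that an error implies $|\tilde\beta-\beta|\ge A_0A_1/16$. Finally, $A_0A_1=c_1^2K^{-(r+s)/p}$ has the stated order.
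\end{proof}

\begin{proof}[Proof of Proposition \ref{p:low}]
In this proof constants may depend on $P$ and on a tolerance $\omega>0$. Write $v_d=v_d(\phi)$. Call $q$ \emph{admissible} for group $d$ if $0\le q\le1/\phi$ and $E_d[q]\le1$.

\emph{The least favorable direction.} If $\phi>0$, let $q_d$ be the function $q^*$ of Lemma \ref{l:opt} for $\Lambda_d$ and the density $g_d$. If $\phi=0$, let $q_d=\Lambda_d/v_d$. In both cases $E_d[\Lambda_d^2/q_d]=v_d^2$. Define the bounded functions
\[
f_d=\frac{\pi_d(\tau-\gamma_d)}{q_dv_d},\qquad \ell_d=\frac{(2d-1)\sigma_d\,g/g_d}{q_dv_d}.
\]
Then $f_d^2+\ell_d^2=\Lambda_d^2/(q_dv_d)^2$, which equals one if $\phi=0$. By this fact or by (\ref{saddle}), $E_d[q(f_d^2+\ell_d^2)]\le1$ for all admissible $q$. Moreover,
\[
\pi_dE_d[(\tau-\gamma_d)f_d]+(2d-1)\int\sigma_d\ell_d\,g=v_d .
\]

Extend $(f_d,\ell_d)$ by zero and mollify it. The mollified pairs converge in $L^2$, and they stay in the unit disc if $\phi=0$. Next approximate the product of $\sigma_d$ and the mollified $\ell_d$, which is continuous, uniformly by a polynomial. Because admissible functions are bounded by $1/\phi$ when $\phi>0$, in both cases we obtain smooth functions $u_d$ and $\mu_d$ with
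\begin{gather}
E_d\big[q(u_d^2+\mu_d^2/\sigma_d^2)\big]\le1+\omega\quad\text{for all admissible }q,\label{info}\\
\pi_dE_d[(\tau-\gamma_d)u_d]+(2d-1)\int\mu_d\,g\ge v_d-\omega.\label{der}
\end{gather}

\emph{The family.} Let $\epsilon_d'=\epsilon_d1\{|\epsilon_d|\le L_0\}$ and $\kappa_d=(\epsilon_d'-E_d[\epsilon_d'|X])/E_d[\epsilon_d'^2|X]$. By (A1), $E_d[\epsilon_d'^2|X]\ge\sigma_d^2-B/L_0^2$. For large $L_0$, the variable $\kappa_d$ is therefore bounded, and
\[
E_d[\kappa_d|X]=0,\qquad E_d[\kappa_d\epsilon_d|X]=1,\qquad E_d[\kappa_d^2|X]\le(1+\omega)/\sigma_d^2 .
\]
For small $|\theta|$, let group $d$ under $P_\theta$ have density
\[
\frac{\exp(\theta u_d(X))}{E_d[\exp(\theta u_d(X))]}\,\big(1+\theta\mu_d(X)\kappa_d\big)
\]
relative to group $d$ under $P$. The regression function becomes $\beta_d+\theta\mu_d$. The covariate density is multiplied by a smooth function that tends to one with all its derivatives. The conditional central moments up to order four change by $O(\theta)$ uniformly. This proves the last two sentences of the proposition. The map $\theta\mapsto\beta(P_\theta)$ is smooth, and by (\ref{der}) its derivative at zero is at least $v_0+v_1-2\omega$.

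\emph{The information.} Let $e_t$ be the eligible fraction computed with the densities of $P$. If $D_t=d$, the score of draw $t$ given the past is the centered version of $u_d+\mu_d\kappa_d/(1+\theta\mu_d\kappa_d)$. Its conditional variance is bounded by a constant. It is also at most
\[
E_d\Big[\frac{a_t}{e_t}\big(u_d^2+\mu_d^2\kappa_d^2\big)\Big]+C|\theta|\le(1+\omega)^2\max(1,\phi/e_t)+C|\theta|,
\]
by (\ref{info}) applied to the admissible function $a_t/\max(e_t,\phi)$.

The event $\{\min_te_t<\phi/(1+\omega)\}$ has probability $o(1)$ under $P$. The likelihood ratio of each draw is $1+O(\theta)$ and has conditional mean one. The likelihood ratio of the whole sample thus has second moment at most $(1+C\theta^2)^n$ under $P$. By the Cauchy--Schwarz inequality, the event has probability $o(1)$ uniformly over $|\theta|\le L/\sqrt n$. The scores are martingale differences, so on this interval the Fisher information of the sample satisfies
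\[
I_n(\theta)\le n\big((1+\omega)^3+o(1)\big).
\]

\emph{The risk bound.} Let $\nu$ be a continuously differentiable density on an interval that vanishes at the endpoints. For a smooth likelihood such as ours, the van Trees inequality \citep{GL} states that
\[
\int E_{P_\theta}\big[(\tilde\beta-\beta(P_\theta))^2\big]\nu(\theta)\,d\theta\ \ge\
\frac{\big(\int\partial_\theta\beta(P_\theta)\,\nu(\theta)\,d\theta\big)^2}{\int I_n\nu+\int\nu'^2/\nu}.
\]
Take a squared cosine density on $[-L/\sqrt n,L/\sqrt n]$, for which $\int\nu'^2/\nu\le10n/L^2$. The limit inferior in the proposition is then at least
\[
\frac{(v_0+v_1-2\omega)^2}{(1+\omega)^3+10/L^2}.
\]
This exceeds $V$ for small $\omega$ and large $L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:att}]
All statements below are uniform over (A1)--(A3).

Make $\lceil\sqrt n\rceil$ unrestricted draws from each group. Form histogram estimates of $g_d$, $\beta_d(\cdot)$ and $\sigma_d^2$ on a partition into equal cubes, with the number of cubes of order $n^{1/4}$. Truncate the estimates to $[1/B,B]$, $[-B,B]$ and $[1/B,B]$, and rescale the density estimates $\hat g_d$ to integrate to one. The expected count in each cube diverges, and the variation of each target function on a cube tends to zero. The estimates are therefore consistent in $L^1$. So is the plug-in estimate $\hat\Lambda_d$ of $\Lambda_d$. Both $\hat\Lambda_d$ and $\Lambda_d$ take values in a fixed interval $[\Lambda_-,\Lambda_+]\subset(0,\infty)$. Put $\eta=\Lambda_-/\Lambda_+$.

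For $a$ with values in $[\eta,1]$, let
\[
\Gamma_d(a)=\int ag_d\int\frac{\Lambda_d^2g_d}a ,
\]
and define $\hat\Gamma_d(a)$ in the same way from $\hat g_d$ and $\hat\Lambda_d$. Then $\sup_a|\hat\Gamma_d(a)-\Gamma_d(a)|=o_p(1)$. By Lemma \ref{l:opt}, the minimum of $\Gamma_d$ subject to $\int ag_d\ge\phi$ is $v_d(\phi)^2$. Let $a_d$ be the minimizer of $\hat\Gamma_d$ subject to $\int a\hat g_d\ge\phi$ given by the same lemma.

If $\phi=1$, both constraints force $a\equiv1$. If $\phi<1$ and $a$ satisfies one of the constraints, then $(1-t)a+t$ satisfies the other for
\[
t=\min\big(1,\ \|\hat g_d-g_d\|_1/(1-\phi)\big)=o_p(1).
\]
This modification changes $\Gamma_d$ and $\hat\Gamma_d$ by at most $Ct$. It follows that $\hat\Gamma_d(a_d)$ and $\Gamma_d(a_d)$ both equal $v_d(\phi)^2+o_p(1)$. Also $\int a_dg_d\ge\phi-o_p(1)$.

Divide the remaining draws between the groups in proportion to $\hat\Gamma_d(a_d)^{1/2}$, and use the design of Section \ref{sec:est}. Then $m\ge cn$, and the eligible fractions are at least $\eta/(BR)$. The coverage is $\phi$, because $R=1$ if $\phi>0$. The quantity $nV_n=n\sum_d\Gamma_d(a_d)/n_d$ is bounded and equals $V(\phi)+o_p(1)$. The result follows from Proposition \ref{p:exp}, applied given the pilot sample.
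\end{proof}

\begin{proof}[Proof of Proposition \ref{p:free}]
For an integer $k\ge2$, let $\mathcal C_k$ be the set of populations that satisfy (A1) and (A3) with $B=k$ and $s=\alpha=1/k$. We construct a procedure for each $k$ and then let $k$ grow. The symbol $o_k(1)$ denotes a term that tends to zero as $n\to\infty$, uniformly over $\mathcal C_k$, for fixed $k$. In this proof $C$ is an absolute constant. For a population $P$, let $b_P$ be the largest of $1$ and the suprema of $|\beta_d|$ and $\sigma_d$, $d=0,1$. Let
\[
t_k(P)=\max_d\int_{\{\min(g_0,g_1)<5/k\}}g_d+\frac4k .
\]

\emph{Locating the region of overlap.} Take a partition into equal dyadic cubes, depending only on $k$ and $p$, on which every function in $H^{1/k}(k)$ varies by at most $1/k$. Compute histograms $\hat g_d$ from $\lceil\sqrt n\rceil$ unrestricted draws per group. By Hoeffding's inequality, the event $\mathcal E=\{\max_d\sup|\hat g_d-g_d|\le2/k\}$ satisfies $n\Pr(\mathcal E^c)=o_k(1)$. Define
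\[
\mathcal X=\{\min(\hat g_0,\hat g_1)\ge3/k\},\qquad \hat t=\max_d\int_{\mathcal X^c}\hat g_d+\frac2k .
\]
On $\mathcal E$ we have $g_d\ge1/k$ on $\mathcal X$, and $\int_{\mathcal X^c}g_d\le\hat t\le t_k(P)$.

If $\hat t>1/100$, the procedure returns zero. Otherwise it carries out the next two steps. We analyze them given the first-step sample, on $\mathcal E$, for populations with $t_k(P)\le1/100$. Let $\gamma_d^{\mathcal X}=E_d[\tau|X\in\mathcal X]$ and $\beta^{\mathcal X}=\sum_d\pi_d\gamma_d^{\mathcal X}$. Then
\[
\beta=\beta^{\mathcal X}+\sum_d\pi_d\Delta_d,\qquad \Delta_d=E_d\big[(\tau-\gamma_d^{\mathcal X})1\{X\notin\mathcal X\}\big].
\]

\emph{Estimating $\Delta_d$.} Make $n'=\lceil n\hat t^{1/2}\rceil$ unrestricted draws $(Y,X)$ from group $d$. Match each with one draw $(Y',X')$ from the other group, restricted to $\|X'-X\|\le n^{-k}$. The difference $Z=(2d-1)(Y-Y')$ satisfies $|E[Z|X]-\tau(X)|\le k/n$ and $E[Z^2|X]\le Cb_P^2$.

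Let $\tilde\gamma_d$ be the mean of $Z$ over the pairs with $X\in\mathcal X$, or zero if there are none. Let $\hat\Delta_d$ be the mean of $(Z-\tilde\gamma_d)1\{X\notin\mathcal X\}$ over all $n'$ pairs. With $\gamma_d^{\mathcal X}$ in place of $\tilde\gamma_d$, this mean would have bias at most $k/n$ and variance at most $Cb_P^2\hat t/n'$.

The use of $\tilde\gamma_d$ adds $(\gamma_d^{\mathcal X}-\tilde\gamma_d)F$, where $F$ is the fraction of pairs with $X\notin\mathcal X$. We have $E[F^2]\le\hat t$. Since $n'\ge n\sqrt{2/k}$, Hoeffding's inequality gives $n\Pr(F>1/2)=o_k(1)$. Given which pairs have $X\in\mathcal X$, the mean squared error of $\tilde\gamma_d$ is at most $Cb_P^2$. If $F\le1/2$, it is at most $Cb_P^2/n'+k^2/n^2$. Therefore
\begin{equation}
nE[(\hat\Delta_d-\Delta_d)^2]\le Cb_P^2\sqrt{t_k(P)}+o_k(1).\label{tail}
\end{equation}

\emph{Estimating $\beta^{\mathcal X}$.} There remain $n''=n-2\lceil\sqrt n\rceil-4n'$ draws, and $n''\ge n/2$ for large $n$. The proofs of Propositions \ref{p:exp} and \ref{p:att} apply unchanged when the unit cube is replaced by a fixed finite union of dyadic cubes: one keeps only the blocks inside it. For each $k$ there are finitely many possible sets $\mathcal X$.

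Condition both groups on $X\in\mathcal X$ and keep the weights $\pi_d$. The resulting population has ATE $\beta^{\mathcal X}$. On $\mathcal X$ it satisfies (A1)--(A3) with $r=s=\alpha=1/k$ and a constant that depends only on $k$. Apply Proposition \ref{p:att} to it with $n''$ draws, $\phi=0$ and $\rho=pk$, for which (\ref{thr}) holds. We obtain an estimator $\hat\beta^{\mathcal X}$ with
\begin{equation}
n''E[(\hat\beta^{\mathcal X}-\beta^{\mathcal X})^2]=V^{\mathcal X}(0)+o_k(1),\label{bulk}
\end{equation}
where $V^{\mathcal X}(0)$ is (\ref{V0}) for this population. Its standardized distribution function is within $o_k(1)$ of the normal one.

By (\ref{V0}), $\sqrt{V(0)}$ is the sum over $d$ of the integrals of the Euclidean norm of $\big(g\sigma_d,\ \pi_dg_d(\tau-\gamma_d)\big)$. Conditioning on $\mathcal X$ changes $g_d$ by at most $2\hat t$ in $L^1$, and it changes $\gamma_d$ by at most $Cb_P\hat t$. Hence
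\begin{equation}
\Big|\sqrt{V^{\mathcal X}(0)}-\sqrt{V(0)}\Big|\le Cb_P\,t_k(P).\label{cont}
\end{equation}

The procedure returns $\hat\beta^{\mathcal X}+\sum_d\pi_d\hat\Delta_d$, truncated to $[-3k,3k]$. Since $|\beta|\le2k$, truncation does not increase the error, and it has no effect when the error is below one. The event $\mathcal E^c$ contributes $o_k(1)$ to $n$ times the mean squared error.

\emph{Letting $k$ grow.} Choose $k_n\to\infty$ so slowly that all the terms $o_k(1)$ above tend to zero along $k=k_n$. This choice does not depend on the population. Let $\check\beta$ be the output of procedure $k_n$.

A set of populations as in the proposition lies in $\mathcal C_k$ for all large $k$. On this set $b_P$ is bounded, $V(0)$ is bounded above and away from zero, and $t_{k_n}(P)\to0$ uniformly. Thus $n''/n\to1$ on $\mathcal E$. By (\ref{tail})--(\ref{cont}), we obtain the normal limit and $nE[(\check\beta-\beta)^2]\le V(0)+o(1)$. The normal limit implies the reverse inequality.
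\end{proof}

\end{document}
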